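# The Connection between MP and DPP for Mean-Field Stochastic Control in Any Dimension: Nonsmooth Relations and Generic Differentiability under Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study McKean–Vlasov control problems with bounded smooth coefficients, in which drift and diffusion depend on the state, its law and the control. Cui, Nie and Wang related the first adjoint process to a value function of class $C^{1,3}$, and the second adjoint process, in dimension one, to a value function of class $C^{1,4}$. We prove nonsmooth versions of both relations in every dimension, with no hypothesis on the value function. We then show that the derivatives in the classical relations usually exist. Suppose that the noise is uniformly nondegenerate, and that either the control set is compact or the measure derivatives of the coefficients do not depend on the control. For a fixed initial condition and a generic running cost, the value function is then L-differentiable at almost every time along the optimal flow, and every optimal pair satisfies the classical relations almost everywhere. No convexity is assumed.

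**MSC:** 49K45, 49L20, 60H10, 93E20.

**Keywords:** Mean-field optimal control, Maximum principle, Dynamic programming principle, Semiconcavity, Generic differentiability.

## 1 Introduction

The maximum principle (MP) describes an optimal control through adjoint processes, while the dynamic programming principle (DPP) describes it through the value function. For controlled diffusions with a smooth value function, the first adjoint process is minus the gradient of the value function, and the second bounds its Hessian. Zhou [21] removed the smoothness assumption by using second-order jets; see also [20, Chapter 5].

We consider the same question for the mean-field system

$$X_t=\xi+\int_s^t b(r,X_r,\mathbb P_{X_r},u_r)\,dr+\int_s^t\sigma(r,X_r,\mathbb P_{X_r},u_r)\,dB_r,\qquad X_t\in\mathbb R^d. \tag{1.1}$$

Its MP is due to Buckdahn, Li and Ma [6], and its DPP can be found in Cosso et al. [11]. Let $v$ be the value function, and let $(X,u)$ be an optimal pair with laws $\mu_t$ and adjoint processes $(p,q)$, $(P,Q)$. The expected relations are

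$$p_t=-\partial_\mu v(t,\mu_t;X_t),\qquad q_t=-\partial_x\partial_\mu v(t,\mu_t;X_t)\,\sigma(t,X_t,\mu_t,u_t),\qquad P_t\le-\partial_x\partial_\mu v(t,\mu_t;X_t). \tag{1.2}$$

Heuristic versions appear in Carmona and Delarue [10, Chapter 6] and, with common noise, in Spille and Stannat [18]. The closest rigorous work is that of Cui, Nie and Wang [12]. They prove the two identities when $v\in C^{1,3}_{b,loc}$, and the inequality when $d=1$ and $v\in C^{1,4}_{b,loc}$, with further conditions on mixed time derivatives. They leave the multidimensional and nonsmooth cases open.

Other results need more structure. Bonnet and Frankowska [3] obtain sensitivity relations for deterministic dynamics, and Bensoussan et al. [1] obtain them under linearity and convexity conditions. Following Briani and Cardaliaguet [4], Cardaliaguet and Souganidis [9] show that $v$ is $C^1$ on an open dense set when the diffusion is constant and the Hamiltonian is smooth and strictly convex. Their conclusion is stronger than ours in that setting, but it rests on parabolic regularity that is not available for (1.1).

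Our contributions, all under the standing assumption of [12], are the following.

- **Relations without smoothness.** Theorems 4.1 and 4.2 hold for every $d$ and allow degenerate noise. They give (1.2) for test functions touching $v(t,\cdot)$ from below, as well as a two-sided supergradient in time. In particular, (1.2) holds whenever $v(t,\cdot)$ is $C^1$ and $\partial_x\partial_\mu v$ exists. This covers both cases left open in [12].

- **Differentiability as a conclusion.** Theorem 4.5 is our main result. Assume that $U$ is compact, or that the measure derivatives of $b,\sigma\sigma^\top,f$ do not depend on the control. Assume also that all minimizing sequences have the same limiting occupation measure, and that the limiting state law has a density at almost every time. Then the derivatives in (1.2) exist along the optimal flow, and (1.2) holds almost everywhere. The main difficulty is that the adjoint equation contains averages of $q$, for which minimizing sequences provide no strong compactness. Lemma 2.2 identifies the limits of these averages.

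- **Genericity.** For uniformly nondegenerate noise and a fixed initial condition, the assumption on minimizing sequences holds for a generic running cost (Theorem 4.7). Two examples show that neither of its two parts can be omitted from Theorem 4.5.

We borrow several ideas. Expanding the cost under a fixed control is Zhou's method [21]. The auxiliary problem of Section 3.3 comes from potential mean field games [16], and we derive it by adapting the coin-flip variation of Höfer and Soner [14]. Brownian time changes were used to study value functions in [5], and resampling the noise on an interval is studied in [13]. That uniqueness of minimizers yields differentiability is a classical principle [8], and generic uniqueness under linear perturbations is in the spirit of Mañé [17].

Section 2 contains three probabilistic lemmas and states the problem. Section 3 prepares the tools from the MP and the DPP. Section 4 proves the theorems and gives the examples.

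## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

A *basis* is a complete probability space with an $m$-dimensional Brownian motion $B$ and an independent $\sigma$-field $\mathcal G$ carrying a uniform random variable. We put $\mathcal F_t=\mathcal G\vee\mathcal F_t^B$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. We write $\|\cdot\|_k$ for the $L^k(\mathbb P)$ norm and $A:A'=\operatorname{tr}(A^\top A')$. Matrix inequalities refer to quadratic forms, and a tilde marks an independent copy.

The space $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ carries the distance $W_2$. A function $\varphi$ on $\mathcal P_2$ is *L-differentiable* at $\mu=\mathbb P_\zeta$ if

$$\varphi(\mathbb P_{\zeta+\eta})=\varphi(\mu)+\mathbb E[\partial_\mu\varphi(\mu;\zeta)\cdot\eta]+o(\|\eta\|_2).$$

It belongs to $C^1(\mathcal P_2)$ if this holds everywhere with a jointly continuous $\partial_\mu\varphi$.

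A function $g$ on $\mathbb R^d$ is *semiconcave* if $g-C|x|^2$ is concave for some $C$. Its superdifferential $D^+g$ has a closed graph. By Alexandrov's theorem [19, Theorem 14.25], at Lebesgue-almost every $x$ the function $g$ is differentiable and there is a symmetric matrix $D^2g(x)$ with

$$\sup_{z\in D^+g(x+y)}|z-Dg(x)-D^2g(x)y|=o(|y|). \tag{2.1}$$

We call such an $x$ an *Alexandrov point*. The second-order Taylor expansion of $g$ holds there.

Any countable family of progressive processes is a nonanticipative Borel functional of $(\Gamma,B)$, for a single real $\mathcal G$-measurable $\Gamma$. Replacing $B$ by another Brownian motion $B'$ independent of $\mathcal G$ preserves its law. If $B'$ equals $B$ up to time $r-\delta$ and then has the increments of an independent Brownian motion, we call the resulting value at time $r$ the *resampled copy*.

Let $dZ=\beta\,dr+\gamma\,dB$ on $[s,T]$, with $\beta,\gamma\in L^2(dr\otimes\mathbb P)$. Almost every $t\in(s,T)$ is a *Lebesgue point*, meaning that

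$$\delta^{-1}\int_{t-\delta}^{t+\delta}\|(\beta,\gamma)_r-(\beta,\gamma)_t\|_2^2\,dr\to0 .$$

At such a point, let $t_0=t-L\delta$ with $L\ge1$ fixed, and let $t_0\le t'\le t+\delta$. Since $\mathcal F_t=\bigvee_{r<t}\mathcal F_r$, we have $\mathbb E_{t_0}\gamma_t\to\gamma_t$ in $L^2$. Hence

$$Z_{t'}=Z_{t_0}+\mathbb E_{t_0}[\gamma_t](B_{t'}-B_{t_0})+o(\sqrt\delta)\quad\text{in }L^2. \tag{2.2}$$

**Lemma 2.1.** *Let $t$ be a Lebesgue point, and let $\Sigma$ be a deterministic closed set with $Z_t\in\Sigma$ a.s. Then there is a sequence $\delta_n\downarrow0$ such that, a.s.,*

$$\operatorname{dist}\big(Z_t+\sqrt{\delta_n}\,\gamma_tz,\Sigma\big)=o(\sqrt{\delta_n})\quad\text{for every }z\in\mathbb R^m.$$

*Proof.* The resampled copy $Z'_t$ also lies in $\Sigma$. By (2.2),

$$Z'_t=Z_t+\sqrt\delta\,\gamma_t(N'-N)+o(\sqrt\delta)\quad\text{in probability},$$

where $N=(B_t-B_{t-\delta})/\sqrt\delta$ and $N'$ is a standard Gaussian vector independent of $\mathcal F_t$. Put $d_\delta(z)=1\wedge\delta^{-1/2}\operatorname{dist}(Z_t+\sqrt\delta\gamma_tz,\Sigma)$. Then $\mathbb E\,d_\delta(N'-N)\to0$.

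Integrating out $N'$ and using the tightness of $N$, we get $\int_{|z|\le R}d_\delta(z)\,dz\to0$ in probability for each $R$. Along a subsequence this holds a.s. for all integers $R$. Since $d_\delta$ is $|\gamma_t|$-Lipschitz, it tends to zero pointwise along that subsequence. ∎

The next lemma is a counterpart for sequences. No integrability of $D^2w$ is assumed.

**Lemma 2.2.** *Let $w$ be continuous on $[s,T]\times\mathbb R^d$ and uniformly Lipschitz and semiconcave in $x$. Let*

$$dX^n=b^ndr+\sigma^ndB,\qquad dp^n=g^ndr+q^ndB,$$

*and let $\psi^n$ be progressive with values in $\mathbb R^{d\times m}$. Suppose that $b^n,\sigma^n,\psi^n$ are uniformly bounded, that $g^n,q^n$ are bounded in $L^2(dr\otimes\mathbb P)$, and that:*

*(a) for a.e. $r$, the law of $(X^n_r,p^n_r)$ converges weakly to $(\mathrm{id},-Dw(r,\cdot))_\#\mu_r$, where $\mu_r$ has a density;*

*(b) with $\pi=dr\,\mu_r(dx)$, there is a bounded Borel matrix field $c$ such that, for all symmetric $A\in C_c([s,T]\times\mathbb R^d;\mathbb R^{d\times d})$,*

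$$\mathbb E\int_s^TA(r,X_r^n):\psi_r^n(\sigma_r^n)^\top dr\to\int A:c\,d\pi .$$

*Then both limits below exist, and*

$$\lim_{n\to\infty}\mathbb E\int_s^Tq^n_r:\psi^n_r\,dr=-\lim_{M\to\infty}\int_{\{|D^2w|\le M\}}D^2w:c\,d\pi .$$

*Proof.* Choose optimal couplings in (a) for a bounded distance, measurably in $r$ [19, Corollary 5.22]. With an independent uniform variable $\vartheta$, they give variables $\bar X_r=\Psi_n(r,X^n_r,p^n_r,\vartheta)$ of law $\mu_r$, with $\Psi_n$ Borel, such that

$$\varepsilon_n:=\mathbb E\int_s^T1\wedge\big(|X^n_r-\bar X_r|+|p^n_r+Dw(r,\bar X_r)|\big)dr\to0 .$$

Take $\delta=\varepsilon_n+1/n$. Let $(X'_r,p'_r)$ be the resampled copy of $(X^n_r,p^n_r)$, and let $\bar X'_r=\Psi_n(r,X'_r,p'_r,\vartheta)$. For $r\ge s+\delta$ define

$$\mathsf x_r=\frac{X^n_r-X'_r}{\sqrt\delta},\qquad \mathsf p_r=\frac{p^n_r-p'_r}{\sqrt\delta},\qquad \mathsf n_r=\frac1{\sqrt\delta}\int_{r-\delta}^r\psi^ndB,$$

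and write $\langle Y\rangle=\mathbb E\int_{s+\delta}^TY_r\,dr$. With respect to $dr\otimes\mathbb P$, the sequence $\mathsf p$ is bounded in $L^2$, and $\mathsf x,\mathsf n$ are bounded in $L^4$.

Given $\mathcal F_{r-\delta}$, the variable $\mathsf n_r$ is centered and independent of $(X'_r,p'_r)$. The Itô isometry and Fubini's theorem therefore give, for $A$ as in (b),

$$\langle\mathsf p\cdot\mathsf n\rangle=\mathbb E\int_s^Tq^n:\psi^ndr+O(\sqrt\delta),\qquad \langle A(r,\bar X_r)\mathsf x\cdot\mathsf n\rangle\to\int A:c\,d\pi. \tag{2.3}$$

For the second statement we used the uniform continuity of $A$ twice: to replace $A(r,\bar X_r)$ by $A(r,X^n_{r-\delta})$ before applying the isometry, and to replace the latter by $A(\tau,X^n_\tau)$, $\tau\in[r-\delta,r]$, afterwards.

For every $n$, the distribution of $(r,\bar X_r)$ is $\pi$. Both sides of the second statement are thus bounded by $C\|A\|_{L^2(\pi)}$. By density, it extends to $A=D^2w\,\mathbf 1_{\{|D^2w|\le M\}}$.

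Put $S=D^2w(r,\bar X_r)$. We claim that $\mathsf p+S\mathsf x\to0$ in measure. Since $\varepsilon_n/\sqrt\delta\to0$, this quantity differs by a term vanishing in measure from

$$\delta^{-1/2}\big[Dw(r,\bar X'_r)-Dw(r,\bar X_r)-S(\bar X'_r-\bar X_r)\big].$$

By (2.1), the last expression is bounded by $\omega(r,\bar X_r;|\bar X'_r-\bar X_r|)\,|\bar X'_r-\bar X_r|/\sqrt\delta$, where $\omega(r,x;\rho)\downarrow0$ as $\rho\downarrow0$ for $\pi$-a.e. $(r,x)$. The second factor is bounded in measure. The first tends to zero in measure, because the distribution of $(r,\bar X_r)$ is fixed. This proves the claim.

On $\{|S|\le M\}$, the product $(\mathsf p+S\mathsf x)\cdot\mathsf n$ is bounded in $L^{4/3}$, so its integral tends to zero. On the complement we apply Hölder's inequality to $\mathsf p\cdot\mathsf n$. With (2.3), this gives

$$\limsup_n\Big|\mathbb E\int_s^Tq^n:\psi^ndr+\int_{\{|D^2w|\le M\}}D^2w:c\,d\pi\Big|\le C\,\pi(|D^2w|>M)^{1/4}.$$

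Letting $M\to\infty$ finishes the proof. ∎

**Lemma 2.3.** *Let $e^n(r,x)$ be Borel functions with $|e^n(r,0)|+\operatorname{Lip}e^n(r,\cdot)\le k_n(r)$, where $(k_n)$ is bounded in $L^2(s,T)$. Suppose that $\int_s^te^n(r,x)\,dr\to0$ for all $(t,x)$. Then*

$$\sup_t\Big\|\int_s^te^n(r,Y_r)\,dr\Big\|_2\to0,$$

*uniformly over Itô processes $Y$ with a fixed initial law in $\mathcal P_2$ and coefficients bounded by a fixed constant.*

*Proof.* Freezing $Y$ on a grid of mesh $\theta$ causes an error of at most $C\sqrt\theta$, by the Cauchy–Schwarz inequality. What remains is a finite sum of time increments of the primitives $\int_s^te^n(r,x)\,dr$, evaluated at values of $Y$. These primitives are locally equicontinuous, so they tend to zero locally uniformly. They are bounded by $C(1+|x|)$, and the variables $|Y_r|^2$ are uniformly integrable. Let $n\to\infty$ and then $\theta\to0$. ∎

### 2.2 Problem Statement

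Let $U$ be a Polish space. A control is a progressive $U$-valued process. For $\xi\in L^2(\mathcal F_s)$ and $X$ solving (1.1), the cost is

$$J(s,\xi,u)=\mathbb E\Big[\int_s^Tf(r,X_r,\mathbb P_{X_r},u_r)\,dr+h(X_T,\mathbb P_{X_T})\Big].$$

The following hypothesis is implied by the standing assumption of [12] and is in force throughout.

**Assumption 2.4.** The functions $b,\sigma,f,h$ are bounded and uniformly continuous. Their first and second derivatives in $(x,\mu)$, including $\partial_y\partial_\mu$, exist and are bounded and jointly continuous. These derivatives are Lipschitz in the space and measure variables, uniformly in $(t,u)$.

**Problem $(M_{s\xi})$.** Minimize $J(s,\xi,u)$ over all controls $u$.

## 3 MP and DPP for the Mean-Field Problem

### 3.1 Adjoint Equations

With the coefficients evaluated at $(t,x,\mu,u)$, set

$$H(t,x,\mu,u,p,q)=p\cdot b+q:\sigma-f,\qquad G(t,x,\mu,u,p,A)=p\cdot b+\tfrac12A:\sigma\sigma^\top-f.$$

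Fix any admissible pair $(X,u)$, with laws $\mu_r$. We write $\phi(r)$, $\phi_x(r)$ and $\phi_\mu(r;y)$ for a function $\phi$ and its derivatives along this pair. The first adjoint equation is

$$\begin{aligned}-dp_r&=\big\{H_x(r)+\widetilde{\mathbb E}[\widetilde H_\mu(r;X_r)]\big\}dr-q_r\,dB_r,\\ p_T&=-h_x(X_T,\mu_T)-\widetilde{\mathbb E}[h_\mu(\widetilde X_T,\mu_T;X_T)].\end{aligned} \tag{3.1}$$

It has a unique square-integrable solution, with bounds independent of the pair [7, Theorem 3.1].

For each scalar coefficient $\phi$, the matrix $\partial_y\partial_\mu\phi$ is symmetric [10, Corollary 5.89]. Hence $\partial_\mu\phi$ is the $y$-gradient of a unique function $\phi^\flat$ vanishing at $y=0$. Define

$$F(r,y)=-\mathbb E[H^\flat(r;y)],\qquad \hat h(y)=h(y,\mu_T)+\int h^\flat(x,\mu_T;y)\,\mu_T(dx). \tag{3.2}$$

Then

$$F(r,0)=0,\qquad \|DF(r,\cdot)\|_\infty+\|D^2F(r,\cdot)\|_\infty+\operatorname{Lip}D^2F(r,\cdot)\le k(r), \tag{3.3}$$

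where $k(r)=C(1+\mathbb E|p_r|+\mathbb E|q_r|)$ is bounded in $L^2(dr)$ independently of the pair. Any Borel function satisfying (3.3) for some $k\in L^2$ will be called a *potential*.

The mean-field term in (3.1) equals $-DF(r,X_r)$, and $p_T=-D\hat h(X_T)$. Thus $(p,q)$ solves an ordinary linear BSDE with a bounded terminal value and a source bounded by $C+k(r)$. The usual estimates give

$$|p_t|+\mathbb E_t\int_t^T|q_r|^2dr+\mathbb E\Big(\int_t^T|q_r|^2dr\Big)^2\le C. \tag{3.4}$$

In this notation, the second adjoint equation of [12] has terminal value $P_T=-D^2\hat h(X_T)$ and reads

$$\begin{aligned}-dP_r={}&\Big\{b_x^\top P_r+P_rb_x+\sum_j\big[(\sigma^j_x)^\top P_r\sigma^j_x+(\sigma_x^j)^\top Q^j_r+Q^j_r\sigma^j_x\big]\\&\quad+H_{xx}(r)-D^2F(r,X_r)\Big\}dr-\sum_jQ^j_r\,dB^j_r.\end{aligned} \tag{3.5}$$

We shall repeatedly use one duality identity. Let $dY=b'dr+\sigma'dB$ on $[t,T]$, with $Y_t\in L^2$ and $b',\sigma'$ bounded. Let $f'$ be a bounded process and $h'$ a bounded random variable. Put $\Delta=Y-X$ and, for $\phi=b,\sigma,f,h$,

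$$R_\phi=\phi'-\phi(r)-\phi_x(r)\Delta_r-\widetilde{\mathbb E}[\phi_\mu(r;\widetilde X_r)\widetilde\Delta_r],$$

with $r=T$ when $\phi=h$. Itô's formula for $p\cdot\Delta$ and Fubini's theorem give

$$\mathbb E\Big[\int_t^Tf'dr+h'\Big]-J(t,X_t,u)=-\mathbb E[p_t\cdot\Delta_t]+\mathbb ER_h-\mathbb E\int_t^T(p\cdot R_b+q:R_\sigma-R_f)\,dr. \tag{3.6}$$

**Lemma 3.1.** *There is a constant $C$, independent of the pair, such that for all $\eta\in L^2(\mathcal F_t)$,*

$$\big|J(t,X_t+\eta,u)-J(t,X_t,u)+\mathbb E[p_t\cdot\eta]\big|\le C\|\eta\|_2^2 .$$

*Proof.* Apply (3.6) to the state $Y$ started from $X_t+\eta$ with control $u$. We have

$$|R_\phi|\le C(|\Delta_r|^2+\|\Delta_r\|_2^2),\qquad \mathbb E_t\sup_r|\Delta_r|^4\le C(|\eta|+\|\eta\|_2)^4.$$

By (3.4) and the conditional Cauchy–Schwarz inequality, all remainder terms are at most $C\|\eta\|_2^2$. ∎

### 3.2 Dynamic Programming Principle

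By [11, Theorem 3.6], $\inf_uJ(s,\xi,u)$ depends on $\xi$ only through its law. This defines the value function $v(s,\mathbb P_\xi)$, which is $W_2$-Lipschitz uniformly in $s$. Any admissible pair can be copied to any basis as a functional of $(\Gamma,B)$, so $v$ does not depend on the basis. We may therefore add independent random variables to $\mathcal G$ when needed.

Concatenation of controls gives, for every admissible pair,

$$v(s,\mu_s)\le\mathbb E\int_s^tf(r)\,dr+v(t,\mu_t)\le J(s,\xi,u). \tag{3.7}$$

In particular, an $\varepsilon$-optimal control remains $\varepsilon$-optimal from $(t,X_t)$, for any $\varepsilon\ge0$.

### 3.3 An Auxiliary Classical Problem

Take a continuous flow $(\mu_r)$ in $\mathcal P_2$ and a potential $F$. Define $\hat h$ by (3.2), and put $\hat f(r,x,u)=f(r,x,\mu_r,u)+F(r,x)$. For $\zeta\in L^2(\mathcal F_t)$ and a control $\alpha$, let $\hat X$ solve (1.1) from $(t,\zeta)$ with the law argument frozen at $\mu_r$. Set

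$$K_t(\zeta,\alpha)=\mathbb E_t\Big[\int_t^T\hat f(r,\hat X_r,\alpha_r)\,dr+\hat h(\hat X_T)\Big],\qquad \hat J(t,\zeta,\alpha)=\mathbb EK_t(\zeta,\alpha),\qquad w(t,x)=\inf_\alpha\hat J(t,x,\alpha).$$

The function $w$ is continuous and uniformly Lipschitz in $x$. Conditioning on $\mathcal F_t$ shows that

$$K_t(\zeta,\alpha)\ge w(t,\zeta), \tag{3.8}$$

and that controls depending only on the increments of $B$ after $t$ suffice in the definition of $w$. Pasting such controls over a countable partition of $\mathbb R^d$ gives, for each $\varepsilon>0$, a control with $K_t(\zeta,\alpha)\le w(t,\zeta)+\varepsilon$. Consequently $\inf_\alpha\hat J(t,\zeta,\alpha)=\mathbb Ew(t,\zeta)$, and

$$w(t,\zeta)\le\mathbb E_t\Big[\int_t^{t'}\hat f(r,\hat X_r,\alpha_r)\,dr+w(t',\hat X_{t'})\Big],\qquad t\le t'\le T. \tag{3.9}$$

Let $(\hat p,\hat q)$ and $(\hat P,\hat Q)$ be the classical adjoint processes along $(\hat X,\alpha)$, for the Hamiltonian $\hat H=H-F$ and the terminal cost $\hat h$. The pair $(\hat p,\hat q)$ satisfies (3.4). If $(\mu,F)$ comes from an admissible pair $(X,u)$ and $(\zeta,\alpha)=(X_t,u)$, then $\hat X=X$, and these processes coincide with the solutions of (3.1) and (3.5).

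**Lemma 3.2.** *For $y\in\mathbb R^d$, put $\mathcal R(y)=K_t(\zeta+y,\alpha)-K_t(\zeta,\alpha)+\hat p_t\cdot y$. Then, a.s.,*

$$|\mathcal R(y)|\le C|y|^2,\qquad |\mathcal R(y)+\tfrac12\hat P_ty\cdot y|\le C|y|^3,$$

*where $C$ depends only on the data and $\|k\|_{L^2}$. In particular, $w$ is uniformly semiconcave in $x$.*

*Proof.* Let $\Delta$ be the difference of the two states, and let $V$ solve the linearized state equation with $V_t=y$. Standard estimates give $\mathbb E_t\sup(|\Delta|+|V|)^j\le C_j|y|^j$ and $\mathbb E_t\sup|\Delta-V|^4\le C|y|^8$.

Itô's formula for $\hat p\cdot\Delta$ gives $\mathcal R(y)=\mathbb E_t[R_{\hat h}-\int_t^TR_{\hat H}\,dr]$, where $R$ now denotes the first-order Taylor remainder in $x$. With (3.4), this proves the first bound. Since the second derivatives are Lipschitz, it also gives

$$\mathcal R(y)=\tfrac12\mathbb E_t\Big[D^2\hat h(\hat X_T)V_T\cdot V_T-\int_t^T\hat H_{xx}(r)V_r\cdot V_r\,dr\Big]+O(|y|^3).$$

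By Itô's formula for $\hat PV\cdot V$, the conditional expectation equals $-\hat P_ty\cdot y$. Finally, $w(t,\cdot)$ is an infimum of uniformly semiconcave functions. ∎

**Lemma 3.3.** *Let $(\mu,F)$ come from any admissible pair $(X,u)$. For every $(\zeta,\alpha)$ and $\varepsilon\in(0,1)$,*

$$v\big(t,(1-\varepsilon)\mu_t+\varepsilon\mathbb P_\zeta\big)\le J(t,X_t,u)+\varepsilon\big[\hat J(t,\zeta,\alpha)-\hat J(t,X_t,u)\big]+C\varepsilon^{3/2},$$

*where $C$ depends only on the data and on a bound for $\|\zeta-X_t\|_2$.*

*Proof.* Add to $\mathcal G$ an independent event $A$ of probability $\varepsilon$. Use $(\zeta,\alpha)$ on $A$ and $(X_t,u)$ on $A^c$, and let $X'$ be the resulting mean-field state, with laws $\mu'_r$. Then $X'=Y\mathbf 1_{A^c}+Z\mathbf 1_A$, where $Y$ and $Z$ solve the equation with law frozen at $\mu'$ and with data $(X_t,u)$ and $(\zeta,\alpha)$, respectively. Both are independent of $A$.

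With $\Delta=Y-X$, we have $\|X'_r-X_r\|_1\le\|\Delta_r\|_1+C\varepsilon$. Since the L-derivatives are bounded, replacing $\mu_r$ by $\mu'_r$ changes a coefficient by at most $C\|X'_r-X_r\|_1$. Gronwall's lemma yields

$$\|\Delta_r\|_4+\|Z_r-\hat X_r\|_2+\|X'_r-X_r\|_1\le C\varepsilon,\qquad\|X'_r-X_r\|_2\le C\sqrt\varepsilon .$$

Integrate $\partial_\mu\phi$ along the segment from $X_r$ to $X'_r$, and freeze its measure argument at $\mu_r$. The error is at most $C\|X'_r-X_r\|_2\|X'_r-X_r\|_1$. Hence, uniformly in the suppressed arguments $(r,x,u)$,

$$\begin{aligned}\phi(\mu'_r)-\phi(\mu_r)&=\int\phi^\flat(\mu_r;\cdot)\,d(\mu'_r-\mu_r)+O(\varepsilon^{3/2})\\&=\widetilde{\mathbb E}[\phi_\mu(\mu_r;\widetilde X_r)\widetilde\Delta_r]+\varepsilon\int\phi^\flat(\mu_r;\cdot)\,d(\mathbb P_{\hat X_r}-\mu_r)+O(\varepsilon^{3/2}).\end{aligned}$$

In (3.6), applied to $Y$ with $\phi'=\phi(r,Y_r,\mu'_r,u_r)$, we therefore have

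$$R_\phi=\varepsilon\int\phi^\flat(r;\cdot)\,d(\mathbb P_{\hat X_r}-\mu_r)+O(\varepsilon^{3/2})\quad\text{in }L^2.$$

Let $J_Y,J_Z$ be the costs of $Y,Z$ computed with $f,h$ and the flow $\mu'$. Let $J_0$ be the cost of $\hat X$ computed with $f,h$ and the flow $\mu$, and write $J=J(t,X_t,u)$. By (3.6) and (3.2),

$$J_Y=J+\varepsilon\big[\hat J(t,\zeta,\alpha)-J_0\big]-\varepsilon\big[\hat J(t,X_t,u)-J\big]+O(\varepsilon^{3/2}).$$

Also $J_Z=J_0+O(\varepsilon)$. The cost of $X'$ is $(1-\varepsilon)J_Y+\varepsilon J_Z$, which proves the lemma. ∎

## 4 The Connection between MP and DPP

In the first two theorems, $(X,u)$ is an optimal pair for $(M_{s\xi})$, and $w$ is the value function of its auxiliary problem. Let $\mathcal T\subset(s,T)$ be the full-measure set of common Lebesgue points of $f(\cdot)$ and of the coefficients of the Itô process $(X,p)$.

**Theorem 4.1.** *Let Assumption 2.4 hold, with $d$ and $m$ arbitrary.*

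*(i) For every $t\in[s,T]$ and $\nu\in\mathcal P_2$, as $\varepsilon\downarrow0$,*

$$v(t,\mu_t+\varepsilon(\nu-\mu_t))\le v(t,\mu_t)+\varepsilon\int w(t,\cdot)\,d(\nu-\mu_t)+o(\varepsilon). \tag{4.1}$$

*Moreover, a.s., for all $y\in\mathbb R^d$,*

$$w(t,X_t+y)\le w(t,X_t)-p_t\cdot y-\tfrac12P_ty\cdot y+C|y|^3. \tag{4.2}$$

*(ii) For $t\in\mathcal T$, put $\mathcal H_t=\mathbb E[p_t\cdot b(t)+\frac12q_t:\sigma(t)-f(t)]$. Then, for $\delta$ of either sign and $\eta\in L^2$,*

$$v(t+\delta,\mathbb P_{X_t+\eta})\le v(t,\mu_t)+\delta\mathcal H_t-\mathbb E[p_t\cdot\eta]+o(|\delta|+\|\eta\|_2).$$

*In particular, $\partial_tv(t,\mu_t)=\mathcal H_t$ whenever this partial derivative exists.*

*(iii) Let $t\in\mathcal T$. Almost surely on the event that $X_t$ is an Alexandrov point of $w(t,\cdot)$, the matrix $S=D^2w(t,X_t)$ satisfies*

$$p_t=-Dw(t,X_t),\qquad q_t=-S\sigma(t),\qquad P_t\le-S,$$

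$$G(t,X_t,\mu_t,u_t,p_t,-S)=\max_{a\in U}G(t,X_t,\mu_t,a,p_t,-S). \tag{4.3}$$

*Proof.* (i) We have $J(t,X_t,u)=v(t,\mu_t)$. Lemma 3.3 with $\zeta=X_t$ and $\varepsilon\downarrow0$ shows that $u$ minimizes $\hat J(t,X_t,\cdot)$. By (3.8),

$$K_t(X_t,u)=w(t,X_t)\quad\text{a.s.} \tag{4.4}$$

Lemma 3.3 with $\mathbb P_\zeta=\nu$, minimized over $\alpha$, now gives (4.1). Since $w(t,X_t+y)\le K_t(X_t+y,u)$, Lemma 3.2 gives (4.2) for rational $y$, and then for all $y$ by continuity.

(ii) Let $(X',p',\zeta)$ be any square-integrable triple such that $(X',p')$ has the law of $(X_r,p_r)$. Then

$$v(r,\mathbb P_\zeta)\le v(r,\mu_r)-\mathbb E[p'\cdot(\zeta-X')]+C\|\zeta-X'\|_2^2. \tag{4.5}$$

Indeed, after enlarging $\mathcal G$, we can realize the law of the triple as that of $(X_r,p_r,\zeta_0)$ with $\zeta_0\in L^2(\mathcal F_r)$, and apply Lemma 3.1.

We construct a copy of $(X_{t+\delta},p_{t+\delta})$ whose first component is very close to $X_t$. Fix $L\ge2$, and put

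$$t_0=t-L|\delta|,\qquad \rho=(1+\operatorname{sgn}(\delta)/L)^{1/2},\qquad N=B_t-B_{t_0}.$$

Let $B'=B$ up to $t_0$, and let $B'_{t_0+r}=B_{t_0}+\rho(B_{t_0+r/\rho^2}-B_{t_0})$ afterwards. Then $B'$ is a Brownian motion and $B'_{t+\delta}-B'_{t_0}=\rho N$. Let $(X',p')$ be $(X_{t+\delta},p_{t+\delta})$ evaluated at $B'$. By (2.2), in $L^2$,

$$X'-X_t=(\rho-1)\mathbb E_{t_0}[\sigma(t)]N+o(|\delta|^{1/2}),\qquad p'-p_{t_0}=\rho\,\mathbb E_{t_0}[q_t]N+o(|\delta|^{1/2}).$$

Since $(p_{t_0},X')$ has the law of $(p_{t_0},X_{t+\delta})$, we also have $\mathbb E[p_{t_0}\cdot(X'-X_t)]=\delta\,\mathbb E[p_t\cdot b(t)]+o(\delta)$. Using $(\rho^2-1)L|\delta|=\delta$, we obtain

$$\mathbb E[p'\cdot(X'-X_t)]=\delta\,\mathbb E\Big[p_t\cdot b(t)+\frac{\rho}{1+\rho}\,q_t:\sigma(t)\Big]+o(\delta),\qquad\|X'-X_t\|_2^2\le\frac{C|\delta|}L+o(\delta).$$

Moreover $p'\to p_t$ in $L^2$, and (3.7) gives $v(t+\delta,\mu_{t+\delta})=v(t,\mu_t)-\delta\,\mathbb Ef(t)+o(\delta)$. Insert these facts into (4.5) with $r=t+\delta$ and $\zeta=X_t+\eta$. We get the asserted inequality with an additional error $C_t|\delta|/L$. Since $L$ is arbitrary, (ii) follows.

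(iii) The statements on $p_t$ and $P_t$ follow from (4.2). By (4.2) again, $(X_t,p_t)$ lies in the closed set $\Sigma=\{(x,p):-p\in D^+w(t,x)\}$. For each $z$, Lemma 2.1 provides points of $\Sigma$ of the form

$$(X_t,p_t)+\sqrt{\delta_n}\,(\sigma(t)z,q_tz)+o(\sqrt{\delta_n}).$$

Then (2.1) gives $q_tz=-S\sigma(t)z$.

To prove (4.3), fix $a\in U$ and $E\in\mathcal F_{t'}$ with $t'<t$. Write $\bar\phi=\phi(t,X_t,\mu_t,a)-\phi(t)$. For $0<\delta<t-t'$, let $\hat X$ start from $(t-\delta,X_{t-\delta})$ with the constant control $a$, and put $\Delta=\hat X_t-X_t$. By (3.9) and (4.4),

$$0\le\mathbb E\,\mathbf 1_E\Big[\int_{t-\delta}^t\big(\hat f(r,\hat X_r,a)-\hat f(r,X_r,u_r)\big)dr+w(t,X_t+\Delta)-w(t,X_t)\Big]. \tag{4.6}$$

The contribution of $F$ is at most $C\sqrt\delta\int_{t-\delta}^tk\,dr=o(\delta)$.

Let $S_j=S$ where $X_t$ is an Alexandrov point and $|S|\le j$. Elsewhere let $S_j=2CI$, where $C$ is the semiconcavity constant. Then

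$$w(t,X_t+y)-w(t,X_t)\le-p_t\cdot y+\tfrac12S_jy\cdot y+\omega(|y|)|y|^2,$$

with a bounded random modulus $\omega$. As $\|\Delta\|_4\le C\sqrt\delta$, the last term contributes $o(\delta)$ to (4.6). Apply (2.2) to $p$ and to $\Delta$, and replace $S_j$ by $\mathbb E_{t-\delta}S_j$, which converges to it in $L^2$. After division by $\delta$, (4.6) becomes in the limit

$$0\le\mathbb E\,\mathbf 1_E\big[\bar f-p_t\cdot\bar b-q_t:\bar\sigma+\tfrac12S_j:\bar\sigma\bar\sigma^\top\big].$$

The events $E$ form an algebra generating $\mathcal F_t$, so the bracket is nonnegative a.s. At Alexandrov points with $|S|\le j$, the identity $q_t=-S\sigma(t)$ turns the bracket into the value of $G$ at $u_t$ minus its value at $a$. Letting $j\to\infty$, and letting $a$ range over a countable dense set, proves (4.3). ∎

The next result involves $v$ alone.

**Theorem 4.2.** *Let Assumption 2.4 hold and let $t\in[s,T]$. Suppose that $\varphi\in C^1(\mathcal P_2)$ and that $v(t,\cdot)-\varphi$ has a local minimum at $\mu_t$. Then $p_t=-\partial_\mu\varphi(\mu_t;X_t)$ a.s. Almost surely on the event that $\partial_\mu\varphi(\mu_t;\cdot)$ is differentiable at $X_t$,*

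$$P_t\le-\partial_x\partial_\mu\varphi(\mu_t;X_t)\qquad\text{and, if }t\in\mathcal T,\qquad q_t=-\partial_x\partial_\mu\varphi(\mu_t;X_t)\,\sigma(t).$$

*Proof.* Put $g=\partial_\mu\varphi(\mu_t;\cdot)$. Let $\theta=y\mathbf 1_E$, where $E\in\mathcal F_t$ is an event on which $X_t$ is bounded. If $A$ is an independent event of probability $\varepsilon$, then $X_t+\mathbf 1_A\theta$ has law $(1-\varepsilon)\mu_t+\varepsilon\mathbb P_{X_t+\theta}$. By the joint continuity of $\partial_\mu\varphi$,

$$\varphi(\mathbb P_{X_t+\mathbf 1_A\theta})-\varphi(\mu_t)=\varepsilon\,\mathbb E\Big[\mathbf 1_E\int_0^1g(X_t+\lambda y)\cdot y\,d\lambda\Big]+o(\varepsilon).$$

Compare this with (4.1), using the local minimum, and then apply (4.2). Since $E$ is arbitrary, a.s. and for all $y$,

$$\int_0^1g(X_t+\lambda y)\cdot y\,d\lambda\le w(t,X_t+y)-w(t,X_t)\le-p_t\cdot y-\tfrac12P_ty\cdot y+C|y|^3.$$

The first-order terms give $g(X_t)=-p_t$. Where $Dg(X_t)$ exists, the second-order terms give $Dg(X_t)\le-P_t$. For $t\in\mathcal T$, Lemma 2.1 applied to the graph of $-g$ gives $q_t=-Dg(X_t)\sigma(t)$ on the same event. ∎

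**Remark 4.3.** Suppose that $v(t,\cdot)\in C^1(\mathcal P_2)$ and that $\partial_x\partial_\mu v$ exists. Taking $\varphi=v(t,\cdot)$ gives the adjoint relations of [12, Theorems 4.1 and 4.2] in every dimension. Neither time derivatives, nor $\partial_\mu^2v$, nor continuity of $\partial_x\partial_\mu v$ is needed.

We now turn to the existence of the derivatives. We work in one of two cases.

**(A)** $U$ is compact. The *occupation measure* of a pair is $dr\,\mathbb P_{(X_r,u_r)}$.

**(B)** $\partial_\mu b$, $\partial_\mu(\sigma\sigma^\top)$ and $\partial_\mu f$ do not depend on $u$. The *occupation measure* is $dr\,\mathbb P_{X_r}$.

The diffusion may be controlled in both cases. For time differentiability only, we also use:

**(T)** $b,\sigma,f$ have bounded continuous time derivatives, and all their first derivatives are Lipschitz in the time, space and measure variables, uniformly in $u$.

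**Definition 4.4.** A *minimizing sequence* at $(s,\mu)$ consists of pairs $(\xi^n,u^n)$ with $\mathbb P_{\xi^n}=\mu$ and $J(s,\xi^n,u^n)\to v(s,\mu)$. The problem is *well posed* at $(s,\mu)$ if the occupation measures of all minimizing sequences converge weakly to one measure $\mathfrak m$.

The infimum need not be attained. Since the coefficients are bounded, the flows $(\mu^n_r)$ are relatively compact in $C([s,T];\mathcal P_2)$. In a well-posed problem they therefore converge uniformly to a single flow $(\mu_r)$, which we call the *optimal flow*.

**Theorem 4.5.** *Let Assumption 2.4 and either (A) or (B) hold. Suppose that the problem is well posed at $(s,\mu)$, and that its optimal flow has a density at almost every time. Then there is a continuous function $w$, uniformly Lipschitz and semiconcave in $x$, with the following properties.*

*(i) Whenever $\mu_t$ has a density, $v(t,\cdot)$ is L-differentiable at $\mu_t$, and*

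$$\partial_\mu v(t,\mu_t;\cdot)=Dw(t,\cdot).$$

*Thus $\partial_x\partial_\mu v(t,\mu_t;\cdot)=D^2w(t,\cdot)$ exists $\mu_t$-a.e., in the sense of (2.1). Along every minimizing sequence, the law of $(X^n_t,p^n_t)$ converges to $(\mathrm{id},-\partial_\mu v(t,\mu_t;\cdot))_\#\mu_t$.*

*(ii) Every optimal pair satisfies (1.2), and (4.3) with $S=\partial_x\partial_\mu v(t,\mu_t;X_t)$, for a.e. $t$, a.s.*

*(iii) Under (A) and (T), $v$ is jointly differentiable at $(t,\mu_t)$ whenever $s<t<T$ and $\mu_t$ has a density. For every optimal pair and a.e. $t$,*

$$\partial_tv(t,\mu_t)=\mathbb E\,G(t,X_t,\mu_t,u_t,-\partial_\mu v,-\partial_x\partial_\mu v)=\mathbb E\max_{a\in U}G(t,X_t,\mu_t,a,-\partial_\mu v,-\partial_x\partial_\mu v),$$

*where the derivatives are evaluated at $(t,\mu_t;X_t)$.*

*Proof.* **Step 1: a limiting potential.** Choose one minimizing sequence, called the *reference sequence*, with potentials $F^n$ and bounds $k_n$. The pairs $(F,k)$ satisfying (3.3) form a convex subset of $L^2(dr\otimes e^{-|x|^2}dx)\times L^2(dr)$. This set is closed by the Arzelà–Ascoli theorem, hence weakly closed. After passing to a subsequence, $F^n$ therefore converges weakly to a potential $F$.

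The functions $\int_s^tF^n(r,\cdot)\,dr$ are bounded in $C^2_{loc}$. It follows that, for all $(t,x)$,

$$\int_s^t(F^n-F)(r,x)\,dr\to0,\qquad\int_s^t(DF^n-DF)(r,x)\,dr\to0. \tag{4.7}$$

From now on, $\hat J$, $K$ and $w$ refer to the auxiliary problem built from $F$ and the optimal flow.

**Step 2: every minimizing sequence also minimizes $\hat J$.** Let $\hat J^n$ be the auxiliary cost of the $n$-th reference pair. Lemma 3.3 with $\zeta=\xi^n$ gives

$$\hat J^n(s,\xi^n,u^n)-\inf_\alpha\hat J^n(s,\xi^n,\alpha)\le\frac{J(s,\xi^n,u^n)-v(s,\mu)}\varepsilon+C\sqrt\varepsilon .$$

So the left side tends to zero. By (4.7), Lemma 2.3 and the convergence of the flows, $(\hat J^n-\hat J)(s,\xi^n,\alpha)\to0$ uniformly in $\alpha$. Hence the reference sequence satisfies

$$\hat J(s,\xi^n,u^n)\to\int w(s,\cdot)\,d\mu. \tag{4.8}$$

Now take any minimizing sequence, with mean-field states $X^n$ and auxiliary states $\hat X^n$. Since $\mathbb E\sup_r|X^n_r-\hat X^n_r|^2\to0$,

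$$\hat J(s,\xi^n,u^n)\to v(s,\mu)+\int_s^T\!\!\int F(r,\cdot)\,d\mu_r\,dr+\int\big(\hat h-h(\cdot,\mu_T)\big)d\mu_T .$$

This limit does not depend on the sequence. Thus (4.8) holds for all minimizing sequences.

**Step 3: limits of the auxiliary adjoint processes.** For any minimizing sequence, let $(\hat p^n,\hat q^n)$ be the adjoint pair along $(\hat X^n,u^n)$. By (3.8), (3.9) and (4.8), the nonnegative variables $\chi^n_r=K_r(\hat X^n_r,u^n)-w(r,\hat X^n_r)$ tend to zero in $L^1$. Lemma 3.2 gives

$$w(r,\hat X^n_r+y)\le w(r,\hat X^n_r)+\chi^n_r-\hat p^n_r\cdot y+C|y|^2.$$

The laws of $(X^n_r,-\hat p^n_r)$ are tight, and this inequality shows that every limit is carried by the graph of $D^+w(r,\cdot)$. If $\mu_r$ has a density, this superdifferential is a singleton $\mu_r$-a.e. Therefore

$$\mathbb P_{(X^n_r,\hat p^n_r)}\to(\mathrm{id},-Dw(r,\cdot))_\#\mu_r. \tag{4.9}$$

Let $\beta,\psi,\gamma$ be bounded continuous functions of $(r,x,\mu,u)$, uniformly Lipschitz in $\mu$, with values in $\mathbb R^d$, $\mathbb R^{d\times m}$ and $\mathbb R$. In case (B), assume that $\beta$, $\gamma$ and $\psi\sigma^\top+\sigma\psi^\top$ do not depend on $u$. Evaluate these functions at $(r,X^n_r,\mu^n_r,u^n_r)$. We claim that

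$$\lim_n\mathbb E\int_{t_1}^{t_2}\big(\hat p^n_r\cdot\beta+\hat q^n_r:\psi-\gamma\big)dr\quad\text{exists and is the same for all minimizing sequences.} \tag{4.10}$$

We may replace $\mu^n_r$ by $\mu_r$ in these functions. The $\gamma$ term then converges by well-posedness. For the $\beta$ term, (4.9) gives, for every bounded continuous $g$,

$$\mathbb E\int_s^T|\hat p^n_r+g(r,X^n_r)|\,dr\to\|g-Dw\|_{L^1(\pi)},\qquad\pi=dr\,\mu_r(dx).$$

Approximating $Dw$ by such $g$, we find the limit $-\int\mathbf 1_{[t_1,t_2]}Dw\cdot\beta\,d\mathfrak m$.

For the $\psi$ term, apply Lemma 2.2 to $(X^n,\hat p^n)$. Condition (a) is (4.9). Condition (b) holds with $c$ equal to the conditional average, under $\mathfrak m$ and given $(r,x)$, of $\frac12\mathbf 1_{[t_1,t_2]}(\psi\sigma^\top+\sigma\psi^\top)$. The resulting limit depends only on $w$, $\pi$ and $c$. This proves (4.10).

**Step 4: comparison with the mean-field adjoint processes.** Put $(Y,Z)=(p^n-\hat p^n,q^n-\hat q^n)$. We show that every minimizing sequence satisfies

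$$\sup_r\|Y_r\|_2^2+\mathbb E\int_s^T|Z_r|^2dr\to0. \tag{4.11}$$

Let $F^n$ denote the potentials of the sequence under consideration, and put

$$\theta_n=1\wedge\sup_r\big(|X^n_r-\hat X^n_r|+W_2(\mu^n_r,\mu_r)\big).$$

Subtracting the two adjoint equations gives

$$-dY=\Big\{b_x^\top Y+\sum_j(\sigma^j_x)^\top Z^j-(DF^n-DF)(r,X^n_r)+\varrho^n_r\Big\}dr-Z\,dB,$$

where $|Y_T|\le C\theta_n$ and $|\varrho^n_r|\le C(1+k(r)+|\hat q^n_r|)\theta_n$. By (3.4), both $Y_T$ and $\int_s^T|\varrho^n_r|\,dr$ tend to zero in $L^2$.

We use the following stability estimate. Suppose that $-dY=g\,dr+dR-Z\,dB$, with $R$ adapted and continuous and $\|g_r\|_2\le C(\|Y_r\|_2+\|Z_r\|_2)$. Itô's formula for $|Y+R|^2$ and Gronwall's lemma then give

$$\sup_r\|Y_r\|_2^2+\mathbb E\int_s^T|Z_r|^2dr\le C\Big(\|Y_T\|_2^2+\sup_r\|R_r\|_2^2\Big). \tag{4.12}$$

For the reference sequence, take $R_t=\int_s^t[\varrho^n_r-(DF^n-DF)(r,X^n_r)]\,dr$. Then (4.7), Lemma 2.3 and (4.12) prove (4.11).

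For a general sequence, define

$$\Lambda^n(r,y)=-\mathbb E\big[\partial_\mu H(r,X^n_r,\mu^n_r,u^n_r,\hat p^n_r,\hat q^n_r;y)\big].$$

Since $H$ is affine in $(p,q)$,

$$\sup_y|(DF^n-\Lambda^n)(r,y)|\le C(\|Y_r\|_2+\|Z_r\|_2). \tag{4.13}$$

Apply (4.10) to the components of $(\partial_\mu b,\partial_\mu\sigma,\partial_\mu f)$ at a fixed $y$. In case (B) this is allowed, because $\psi\sigma^\top+\sigma\psi^\top$ is then a component of $\partial_\mu(\sigma\sigma^\top)$. We find that $\int_s^t\Lambda^n(r,y)\,dr$ has a limit independent of the sequence. On the reference sequence, (4.7), (4.11) and (4.13) identify this limit as $\int_s^tDF(r,y)\,dr$.

Thus Lemma 2.3 applies to $\Lambda^n-DF$ for every minimizing sequence. Take

$$R_t=\int_s^t\big[\varrho^n_r-(\Lambda^n-DF)(r,X^n_r)\big]dr,$$

and include the term $DF^n-\Lambda^n$ in $g$, as (4.13) permits. Now (4.12) proves (4.11) in general.

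Consequently (4.9) holds with $p^n$ in place of $\hat p^n$, and (4.10) holds with $(p^n,q^n)$ in place of $(\hat p^n,\hat q^n)$. Also, the second limit in (4.7) holds for every minimizing sequence.

**Step 5: proof of (i) and (ii).** Suppose that $\mu_t=\mathbb P_\zeta$ has a density. Let $\rho_n=\|\eta_n\|_2$ be positive and tend to zero. Choose a $\rho_n^2$-optimal sequence with $W_2(\mu^n_t,\mu_t)\le\rho_n^2$. After enlarging $\mathcal G$, there are $\mathcal F_t$-measurable pairs $(\zeta_n,\eta'_n)$ with the law of $(\zeta,\eta_n)$ and with $\|\zeta_n-X^n_t\|_2\le\rho_n^2$.

Let $\check u^n$ equal $u^n$ before time $t$, and a $\rho_n^2$-optimal control for $(t,X^n_t+\eta'_n)$ afterwards. The cost is Lipschitz in the initial state, uniformly in the control, so $(\xi^n,\check u^n)$ is also a minimizing sequence. Denote its adjoint process by $\check p^n$. Lemma 3.1, applied to both controls at $X^n_t$, and the Lipschitz continuity of $v$ give

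$$-\mathbb E[\check p^n_t\cdot\eta'_n]-C\rho_n^2\le v(t,\mathbb P_{\zeta+\eta_n})-v(t,\mu_t)\le-\mathbb E[p^n_t\cdot\eta'_n]+C\rho_n^2. \tag{4.14}$$

By Step 4, for every bounded continuous $g$,

$$\limsup_n\|p^n_t+Dw(t,\zeta_n)\|_2\le2\|g-Dw(t,\cdot)\|_{L^2(\mu_t)}.$$

The left side is therefore zero, and the same holds for $\check p^n$. Both bounds in (4.14) thus equal $\mathbb E[Dw(t,\zeta)\cdot\eta_n]+o(\rho_n)$. This proves (i).

An optimal pair is a constant minimizing sequence. By the last sentence of Step 4, its potential equals $F$ for a.e. $r$, so its auxiliary value function is $w$. Theorem 4.1(iii) and Alexandrov's theorem now give (ii).

**Step 6: proof of (iii).** For small $\delta$, put

$$\tau(r)=r+\delta\frac{T-r}{T-t},\qquad\lambda=1-\frac\delta{T-t}.$$

Let $J^\delta$ be the cost on $[t,T]$ for the coefficients $(\lambda b,\sqrt\lambda\,\sigma,\lambda f)$ evaluated at time $\tau(r)$. By Brownian scaling and independence of the basis, $\inf_uJ^\delta(t,\zeta,u)=v(t+\delta,\mathbb P_\zeta)$.

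Let $(\dot b,\dot\sigma,\dot f)$ be the $\delta$-derivatives of these coefficients at $\delta=0$. By (T), the remainders in (3.6) for $\phi=b,\sigma,f$ are now $\delta\dot\phi+O(\delta^2+|\Delta_r|^2+\|\Delta_r\|_2^2)$. The proof of Lemma 3.1 gives, uniformly over admissible pairs,

$$J^\delta(t,X_t+\eta,u)=J(t,X_t,u)-\mathbb E[p_t\cdot\eta]+\delta\,\kappa(u)+O(\delta^2+\|\eta\|_2^2),$$

where $\kappa(u)=-\mathbb E\int_t^T(p\cdot\dot b+q:\dot\sigma-\dot f)\,dr$. By (4.10) and Step 4, $\kappa(u^n)$ has the same limit $\kappa$ along all minimizing sequences.

Repeat Step 5 with $\rho_n=|\delta_n|+\|\eta_n\|_2$, choosing $\check u^n$ to be $\rho_n^2$-optimal for $J^{\delta_n}$ after time $t$. The middle of (4.14) becomes $v(t+\delta_n,\mathbb P_{\zeta+\eta_n})-v(t,\mu_t)$, and both bounds gain the term $\delta_n\kappa+o(\rho_n)$. This proves joint differentiability.

For an optimal pair, Theorem 4.1(ii) gives $\partial_tv(t,\mu_t)=\mathcal H_t$ for a.e. $t$. Substituting the relations of part (ii) gives the stated formula. ∎

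**Remark 4.6.** An L-derivative is determined only $\mu_t$-a.e., but $\partial_x\partial_\mu v$ in Theorem 4.5 does not depend on the version. Indeed, $\mu_t$-almost every point is a Lebesgue density point of $\{d\mu_t/dx>0\}$. Every version therefore has the approximate differential $D^2w(t,x)$ at $\mu_t$-a.e. $x$.

We next verify the hypotheses of Theorem 4.5. Let $\mathcal E$ consist of functions $\ell(t,x,u)$ in case (A), and of functions $\ell(t,x)$ in case (B), whose derivatives in $(t,x)$ of orders $0$ to $3$ are continuous and vanish at infinity. With the sum of the supremum norms, $\mathcal E$ is a separable Banach space. Replacing $f$ by $f+\ell$ preserves Assumption 2.4, condition (T), and the case under consideration.

**Theorem 4.7.** *Let Assumption 2.4 and either (A) or (B) hold, and suppose that $\sigma\sigma^\top\ge c_0I$ for some $c_0>0$. Fix $(s,\mu)$. Then the hypotheses, and hence the conclusions, of Theorem 4.5 hold for the running cost $f+\ell$, for all $\ell$ outside a subset of $\mathcal E$ that is meagre and null for every nondegenerate Gaussian measure.*

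*Proof.* Krylov's estimate [15, Chapter 2, §3] states that an Itô process with bounded coefficients and uniformly nondegenerate diffusion satisfies

$$\mathbb E\int_s^T|g(r,X_r)|\,dr\le C\|g\|_{L^{d+1}([s,T]\times\mathbb R^d)},$$

with $C$ depending only on $d$, $T$ and these bounds. For $g\in C_c$ the estimate passes to limits of flows. Every limiting flow therefore has a density at almost every time.

Let $\mathcal V(\ell)$ be the value at $(s,\mu)$ for the cost $f+\ell$. It is concave and Lipschitz on $\mathcal E$. By the theorems of Mazur and Aronszajn [2, Chapters 4 and 6], such a function on a separable Banach space is Gateaux differentiable outside a set that is meagre and Gaussian null.

Let $\ell$ be a point of differentiability, and let $\mathfrak m^n$ be the occupation measures of a minimizing sequence for $f+\ell$. For $g\in\mathcal E$ and $\varepsilon$ of either sign,

$$\mathcal V(\ell+\varepsilon g)\le\mathcal V(\ell)+\liminf_n\varepsilon\int g\,d\mathfrak m^n.$$

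Letting $\varepsilon\to0$ from both sides gives $\int g\,d\mathfrak m^n\to D\mathcal V(\ell)[g]$. The measures $\mathfrak m^n$ are tight, and $\mathcal E$ is dense in $C_0$. Hence they converge weakly to a limit that does not depend on the sequence. ∎

We finish with two examples in which $d=m=1$. Write $\bar\mu=\int x\,\mu(dx)$.

**Example 4.8 (well-posedness cannot be omitted).** Let $b=0$, $\sigma=1$, $h=0$, $U=\{-1,1\}$ and $f=u\sin\bar\mu$. The mean of the state is constant, so

$$v(t,\mu)=-(T-t)|\sin\bar\mu|.$$

This function is not $C^1$, and the theorems of [12] do not apply.

If $\sin\bar\mu\ne0$, minimizing controls converge in measure to $-\operatorname{sgn}(\sin\bar\mu)$. The problem is then well posed in case (A). In agreement with Theorem 4.5, equation (3.1) gives

$$p_t=(T-t)\operatorname{sgn}(\sin\bar\mu)\cos\bar\mu=-\partial_\mu v(t,\mu_t;X_t).$$

If $\bar\mu=0$, every control is optimal. The laws $\mu_t$ have densities for $t>s$, but $v(t,\cdot)$ is not differentiable at $\mu_t$ for any $t<T$.

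**Example 4.9 (the density condition cannot be omitted).** Let $[s,T]=[0,2]$, $\xi=0$, $U=[-1,1]$, $\sigma=f=0$, and

$$b=2(t-1)^+u,\qquad h(x,\mu)=\cos x-\cos\bar\mu .$$

Since $|X_T|\le1$, the cost is at least $\cos1-1$. This value is attained by $u\equiv\epsilon$, where $\epsilon$ is a symmetric $\mathcal G$-measurable sign.

Along any minimizing sequence, $|X^n_T|\to1$ in probability and $\mathbb EX^n_T\to0$. This forces $X^n_t$ to converge in law to $\epsilon((t-1)^+)^2$. Hence the problem is well posed in case (B).

For the optimal control above, $p_t=\epsilon\sin1$, while $X_t=0$ for $t\le1$. If $v(t,\cdot)$ were L-differentiable at $\delta_0$, then (4.5) would force $p_t=-\partial_\mu v(t,\delta_0;0)$, which is deterministic. Differentiability therefore fails at every $t\in[0,1]$.

## 5 Conclusion

The adjoint relations of [12] extend to all dimensions and, through test functions, to nonsmooth value functions. In cases (A) and (B), with uniformly nondegenerate noise and a fixed initial condition, they hold almost everywhere in their classical form for a generic running cost.

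The differentiability proved here concerns points of the optimal flow. We do not obtain smoothness in a neighbourhood of that flow, existence of $\partial_\mu^2v$, or existence of optimal controls. Common noise, for which $\partial_\mu^2v$ is expected to enter the relations [18], is not covered.
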